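\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\begin{document}

\title{Characterization of the stabilizability of the wave equation by static output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Dirichlet wave equation in a smooth bounded Euclidean domain, with a control acting in an open set $\omega_1$, and with position and velocity measured in an open set $\omega_2$. We prove that it is exponentially stabilizable by a bounded linear static output feedback if and only if the observability inequalities attached to $\omega_1$ and to $\omega_2$ hold and $\omega_1\cap\omega_2\neq\emptyset$. The intersection may be arbitrarily small and need not satisfy any geometric condition. The proof rests on a general result for skew-adjoint generators with compact inverse and bounded control and observation operators: the two observability inequalities are equivalent to stabilizability by a compensator having, up to a logarithmic term, an arbitrarily small fraction of the number of modes of the system in each frequency band. The construction is probabilistic and does not prescribe the decay rate.
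\end{abstract}

\section{Introduction and main results}
Let $X$, $U$ and $Y$ be real Hilbert spaces. We study the system with an observation
\begin{equation}\label{syst}
\dot y(t)=Ay(t)+Bu(t),\qquad \textrm{measured output } Cy(t),
\end{equation}
where $A$ is skew-adjoint, with unitary group $(S(t))_{t\in\R}$, and where $B\in L(U,X)$ and $C\in L(X,Y)$.

Tr\'elat, Wang and Xu \cite{TWX} characterized stabilizability by state feedback through a weak observability inequality, and asked how their results extend to systems with an observation. If the controller may contain a copy of the system (an observer), it suffices to apply their criterion to $(A,B)$ and to $(A^*,C^*)$. The difficult case is that of a \emph{static output feedback} $u=FCy$. In finite dimension this is a classical problem \cite{Syrmos}, and deciding it for general matrices is complete for the existential theory of the reals, even for controllable and observable systems \cite{ZLiu}.

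For conservative systems, what is well understood is the collocated case, in which one measures where one acts. Damping then stabilizes exponentially if and only if an observability inequality holds \cite{Haraux,KLiu,CW}, and for waves this is ensured by the Geometric Control Condition \cite{RT,BLR}. When sensors and actuators are at different places, the general results known to us use observers (see, e.g., \cite{GX,FP}).

In this paper we solve the static problem for the wave equation with arbitrary open control and observation regions $\omega_1$ and $\omega_2$. Exactly one condition has to be added to the two observability inequalities, namely
$$
\omega_1\cap\omega_2\neq\emptyset .
$$
If the regions are disjoint, no bounded linear static feedback yields exponential decay, however large they are. If they share a ball, however small, then the waves in that ball can be used as the memory of a controller. To our knowledge this characterization is new.

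\subsection{Statement of the main results}
Spectral notions refer to complexified spaces, and an operator is \emph{real} if it commutes with conjugation. Assume that $A$ has compact resolvent. We call $\tau\in\R$ a \emph{frequency} of $A$ if $i\tau$ is an eigenvalue. Given an interval $I$, of length $|I|$, we denote by $\Pi_I$ the spectral projector on the frequencies in $I$ and by $N_A(I)$ its rank. We use the following notions.
\begin{itemize}
\item We say that \eqref{syst} satisfies \emph{the two observability inequalities} if there exist $T,c>0$ such that, for every $\psi\in X$,
\begin{align}
\Vert\psi\Vert_X&\leq c\,\Vert B^*S(\cdot)^*\psi\Vert_{L^2(0,T;U)},\label{obsB}\\
\Vert\psi\Vert_X&\leq c\,\Vert CS(\cdot)\psi\Vert_{L^2(0,T;Y)}.\label{obsC}
\end{align}
They express the exact controllability of $(A,B)$ and of $(A^*,C^*)$.

\item A \emph{compensator} is a control law
\begin{equation}\label{comp}
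u=F_{11}Cy+F_{12}\xi,\qquad \dot\xi=A_c\xi+F_{21}Cy+F_{22}\xi ,
\end{equation}
where $\xi$ belongs to a real Hilbert space $Z$, the operator $A_c$ is skew-adjoint with compact resolvent, and the $F_{jk}$ are bounded and linear. It is \emph{stabilizing} if the closed-loop system is exponentially stable on $X\times Z$. Static output feedback is the case $Z=\{0\}$. The usual observer is the case $Z=X$, $A_c=A$.

\item Let $\Omega\subset\R^d$, $d\geq1$, be a bounded connected open set with $C^\infty$ boundary, and let $\omega_1,\omega_2\subset\Omega$ be open. The \emph{wave system} is
\begin{equation}\label{wave}
z_{tt}=\triangle z+\mathbf 1_{\omega_1}u,\qquad z_{|\partial\Omega}=0,\qquad C(z,z_t)=(z,z_t)_{|\omega_2}.
\end{equation}
It has the form \eqref{syst} with $y=(z,z_t)$, $X=H^1_0(\Omega)\times L^2(\Omega)$ endowed with the energy norm, $U=L^2(\omega_1)$ and $Y=H^1(\omega_2)\times L^2(\omega_2)$. The two observability inequalities hold in particular when each of $\omega_1$ and $\omega_2$ satisfies the Geometric Control Condition of \cite{BLR}.
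\end{itemize}

\paragraph{Characterization of static output stabilizability for waves.}

\begin{theorem}\label{thm_wave}
For the wave system \eqref{wave}, the two assertions below are equivalent.
\begin{itemize}
\item There exists $F\in L(Y,U)$ such that $A+BFC$ generates an exponentially stable semigroup.
\item The two observability inequalities hold, and $\omega_1\cap\omega_2\neq\emptyset$.
\end{itemize}
\end{theorem}

\paragraph{Characterization of stabilizability by small compensators.}
By Weyl's law, a small ball carries only a small fraction of the modes of $\Omega$ in each frequency band, so that a full observer does not fit in it. The next result shows that any positive fraction is enough.

\begin{theorem}\label{thm_thin}
Let $A$ be skew-adjoint with compact inverse, and let $B$ and $C$ be bounded. The assertions below are equivalent.
\begin{itemize}
\item[(i)] The two observability inequalities hold.
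\item[(ii)] There exists a stabilizing compensator.
\item[(iii)] For every $\theta\in(0,1)$, there exist $c_\theta>0$ and a stabilizing compensator, with $A_c$ injective, such that
\begin{equation}\label{thin}
N_{A_c}([\tau,\tau+1])\leq\theta\,N_A([\tau-1,\tau+2])+c_\theta\ln(2+|\tau|)\qquad\forall\tau\in\R .
\end{equation}
\end{itemize}
\end{theorem}

The equivalence of (i) and (ii) is classical, and the new assertion is (iii). No assumption is made on the gaps or on the multiplicities of the frequencies.

\paragraph{Obstruction for disjoint regions.}
The fraction $\theta$ cannot be taken equal to zero.

\begin{theorem}\label{thm_disjoint}
If $\omega_1\cap\omega_2=\emptyset$, the wave system \eqref{wave} has no stabilizing compensator such that $N_{A_c}([-r,r])=o(r^d)$ as $r\to+\infty$.
\end{theorem}

\begin{remark}[On the obstruction]
Compact feedbacks never stabilize \eqref{wave} exponentially \cite{Gibson}. Theorem \ref{thm_disjoint} is of another nature, since $F_{11}$ is any bounded operator. It comes from Liouville's formula: a feedback which reads in one region and writes in another has no trace at high frequency, and thus cannot contract volumes. For multiplicative damping, a formula of this type for the mean of the eigenvalues is due to Sj\"ostrand \cite{Sj}.
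\end{remark}

\begin{remark}[On the construction]
The model for Theorem \ref{thm_thin} is the finite-dimensional theorem of Brasch and Pearson \cite{BP}, in which a first static feedback makes the system controllable from one input, so that a compensator of low order suffices. Their argument is algebraic, whereas we need bounds which are uniform over frequency bands of unbounded dimension. We get them from a random static feedback, in the spirit of the random regularization of spectra in \cite{Sniady}, followed by a random choice of few inputs.
\end{remark}

\subsection{An example}
Let $\Omega$ be the unit disk, let $\eta\in(0,\frac12)$, and take the two thin strips
$$
\omega_1=\{x\in\Omega\mid |x_2|<\eta\},\qquad\omega_2=\{x\in\Omega\mid |x_1|<\eta\}.
$$
The angular momentum $a$ is constant along a ray. If $|a|<\eta$, each chord of the ray passes within $\eta$ of the center. If $|a|\geq\eta$, the polar angle is monotone with speed at least $\eta$, and the ray crosses both axes within time $\pi/\eta$. Each strip therefore satisfies the Geometric Control Condition. By Theorem \ref{thm_wave}, some static feedback which reads on the vertical strip and acts on the horizontal one stabilizes the equation exponentially.

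No damping $u=-b(x)z_t$ can do this. Indeed, $b$ would have to vanish outside the square $\omega_1\cap\omega_2$, where the mass of the whispering gallery eigenfunctions tends to zero. In fact, for $\eta$ small, most rays never enter this square.

In the other direction, take $\Omega=(0,1)$, $\omega_1=(0,\frac12)$ and $\omega_2=(\frac12,1)$. The two observability inequalities hold, but no $F\in L(Y,U)$ gives exponential stability.

\subsection{Further comments and open problems}
\paragraph{Best decay rate.}
The compensator that we construct is weakly coupled to the system, and the resulting rate is small. We do not know whether every rate can be reached by static output feedback under the conditions of Theorem \ref{thm_wave}. An explicit feedback is also missing, even in the example of the disk.

\paragraph{Other observations and other equations.}
Our feedback uses both the position and the velocity in $\omega_1\cap\omega_2$. Sufficiency is left open when only the velocity is measured. Constant coefficients are used in Section \ref{sec_host} to place a torus in the intersection, and we do not treat general metrics or boundary controls.

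\section{Proofs}
We first prove the necessary conditions. We then construct small compensators, and finally realize them as static feedbacks. For the wave system, we use Weyl's law with sharp remainder \cite{Seeley}: for some $a_\Omega>0$,
\begin{equation}\label{weyl}
N_A([-r,r])=a_\Omega r^d+O(r^{d-1}).
\end{equation}

\subsection{Necessary conditions}

\begin{lemma}\label{lem_nec}
If \eqref{syst} has a stabilizing compensator, then the two observability inequalities hold.
\end{lemma}

\begin{proof}
Run the closed-loop system with $\xi(0)=0$. For $T$ large, each $y_0$ is steered to a state of norm at most $\frac12\Vert y_0\Vert$ by a control of $L^2$ norm at most $c\Vert y_0\Vert$. By \cite[Theorem 3]{TWX}, this property is equivalent to the weak observability inequality: for some $T,c>0$,
$$
\Vert S(T)^*\psi\Vert\leq c\,\Vert B^*S(T-\cdot)^*\psi\Vert_{L^2(0,T;U)}+\tfrac12\Vert\psi\Vert\qquad\forall\psi\in X .
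$$
Since $S(T)$ is unitary, \eqref{obsB} follows. The adjoint of the closed-loop generator is a closed-loop generator for $(A^*,C^*,B^*)$, and the same argument gives \eqref{obsC}.
\end{proof}

\begin{lemma}\label{lem_trace}
Let $\cA$ be skew-adjoint with compact resolvent, let $\Pi_r$ be its spectral projector on $[-r,r]$, and assume that $N(r)=\operatorname{rank}\Pi_r\sim ar^d$ with $a>0$.
\begin{itemize}
\item[(a)] If $Q$ and the commutator $[Q,\cA]$ (as a form on $D(\cA)$) are bounded, then the Hilbert--Schmidt norm satisfies $\Vert[Q,\Pi_r]\Vert_{HS}^2=o(N(r))$.
\item[(b)] If $D$ is bounded and $\cA+D$ generates an exponentially stable semigroup, then $\limsup_{r\to+\infty}\re\tr(\Pi_rD)/N(r)<0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $(e_j)$ be an orthonormal eigenbasis, with frequencies $\tau_j$. The matrix of $[Q,\cA]$ is $i(\tau_j-\tau_k)\langle Qe_j,e_k\rangle$. Hence $\Vert(\id-\Pi_r)Qe_j\Vert\leq\Vert[Q,\cA]\Vert/s$ if $|\tau_j|\leq r-s$, and
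$$
\Vert(\id-\Pi_r)Q\Pi_r\Vert_{HS}^2\leq\Vert Q\Vert^2\big(N(r)-N(r-s)\big)+s^{-2}\Vert[Q,\cA]\Vert^2N(r).
$$
Divide by $N(r)$, let $r\to+\infty$ and then $s\to+\infty$. The same applies to $Q^*$, and (a) follows.

(b) Let $S_D$ be the semigroup and set $P=\int_0^\infty S_D(t)^*S_D(t)\,dt$. Since $\Vert S_D(t)x\Vert\geq e^{-\Vert D\Vert t}\Vert x\Vert$, we have $P\geq p_0\,\id$ for some $p_0>0$. As forms on $D(\cA)$,
$$
P(\cA+D)+(\cA+D)^*P=-\id ,
$$
so that $[P,\cA]$ is bounded. Denote by $P_r$, $\cA_r$, $D_r$ the compressions to $\Ran\Pi_r$, and set $V_r=\Pi_rP(\id-\Pi_r)D\Pi_r$. Then
$$
P_r(\cA_r+D_r)+(\cA_r+D_r)^*P_r=-\id-V_r-V_r^* .
$$
By (a) and the Cauchy--Schwarz inequality, the trace norm of $V_r$ is $o(N(r))$. We multiply by $P_r^{-1}$, whose norm is at most $1/p_0$, and take the trace. As $\re\tr\cA_r=0$, we get
$$
2\re\tr D_r=-\tr P_r^{-1}+o(N(r))\leq-N(r)/\Vert P\Vert+o(N(r)).\qedhere
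$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_disjoint}]
Suppose that such a compensator exists. Lemma \ref{lem_trace}(b) applies to $\cA=\mathrm{diag}(A,A_c)$, and the block $F_{22}$ contributes $o(r^d)$ to the trace. To reach a contradiction it suffices to prove that $\tr(\Pi_rBF_{11}C)=o(r^d)$, where $\Pi_r$ now refers to $A$.

Let $\chi\in C_c^\infty(\omega_1)$ be real-valued, acting by multiplication on both components of $X$. The commutator $[A,\chi](z,w)=(0,[\triangle,\chi]z)$ is bounded. Moreover $C\chi=0$, because the regions are disjoint. Since $[\Pi_r,\chi]$ has rank $O(r^d)$, Lemma \ref{lem_trace}(a) gives
$$
\tr(\Pi_r\chi BF_{11}C)=\tr\big(BF_{11}C[\Pi_r,\chi]\big)=o(r^d).
$$
Let $\phi_j$ be the normalized Dirichlet eigenfunctions, with $-\triangle\phi_j=\tau_j^2\phi_j$ and $\tau_j>0$. The Dirichlet heat kernel at time $r^{-2}$ is dominated by the Gaussian kernel, hence $\sum_{\tau_j\leq r}\phi_j(x)^2\leq e(4\pi)^{-d/2}r^d\leq r^d$. Therefore
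$$
\Vert\Pi_r(1-\chi)B\Vert_{HS}^2=\int_{\omega_1}(1-\chi)^2\sum_{\tau_j\leq r}\phi_j^2\leq r^d\Vert1-\chi\Vert_{L^2(\omega_1)}^2 .
$$
It follows that $\limsup r^{-d}|\tr(\Pi_rBF_{11}C)|\leq\sqrt{a_\Omega}\,\Vert F_{11}C\Vert\,\Vert1-\chi\Vert_{L^2(\omega_1)}$, which is arbitrarily small for a suitable $\chi$.
\end{proof}

\subsection{Construction of small compensators}
In Theorem \ref{thm_thin}, (iii) contains (ii), and (ii) implies (i) by Lemma \ref{lem_nec}. We now assume (i), fix $\theta\in(0,1)$, and prove (iii).

\subsubsection{Narrow frequency bands}
If $x\in\Ran\Pi_I$ and $\tau\in I$, then $\Vert S(t)x-e^{i\tau t}x\Vert\leq|t|\,|I|\,\Vert x\Vert$. Inserting this in \eqref{obsB} and \eqref{obsC}, we find $c_0,\delta_0>0$ such that
\begin{equation}\label{packet}
\Vert B^*x\Vert\geq c_0\Vert x\Vert\quad\textrm{and}\quad\Vert Cx\Vert\geq c_0\Vert x\Vert\qquad\forall x\in\Ran\Pi_I
\end{equation}
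whenever $|I|\leq\delta_0$. This is the wave packet condition of \cite{RTTT}.

Let $h>0$ be small. A stabilizing compensator for $(A/h,B,C)$ gives one for $(A,B,C)$, by multiplying $A_c$ and all the $F_{jk}$ by $h$. \emph{Until the final count of frequencies, we write $A$ for $A/h$.} Then \eqref{packet} holds for $|I|\leq3R$, where $R=\delta_0/(3h)$ is large. A constant is called \emph{uniform} if it depends only on $c_0$, $\Vert B\Vert$, $\Vert C\Vert$ and $\theta$, and hence not on $h$.

Let $A_c$ be skew-adjoint on a real Hilbert space $Z$, with spectral projectors $\Pi^c_I$. We call $D\in L(X,Z)$ \emph{nonresonant} if $\Pi_I^cD\Pi_I=0$ for every interval $I$ with $|I|\leq R$. The same word is used between any two spaces carrying skew-adjoint operators. The next two lemmas say that every operator factors through $C$ up to a nonresonant error, and that such errors do not destroy stability.

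\begin{lemma}\label{lem_lift}
For every real $K\in L(X,Z)$ there is a real $K'\in L(Y,Z)$ such that $K'C-K$ is nonresonant and $\Vert K'\Vert\leq\sqrt3\,c_0^{-2}\Vert C\Vert\,\Vert K\Vert$. The same holds with $(B^*,U)$ in place of $(C,Y)$.
\end{lemma}

\begin{proof}
For $l\in\Z$, set $J_l=[lR,(l+1)R)$ and $J_l'=[(l-1)R,(l+2)R)$. By \eqref{packet}, the compression $Q_l$ of $C^*C$ to $\Ran\Pi_{J_l'}$ is bounded below by $c_0^2$. Set
$$
K'=\sum_l\Pi^c_{J_l}KQ_l^{-1}\Pi_{J_l'}C^* .
$$
The terms have orthogonal ranges and $\sum_l\Pi_{J_l'}=3\,\id$, which gives the bound. We have $\Pi^c_{J_l}(K'C-K)\Pi_{J_l'}=0$, and an interval of length at most $R$ which meets $J_l$ lies in $J_l'$. Hence $K'C-K$ is nonresonant. Conjugation exchanges $\Pi_I$ and $\Pi_{-I}$, so it preserves nonresonance, and we may replace $K'$ by its real part.
\end{proof}

\begin{lemma}\label{lem_avg}
Let $\cA$ be skew-adjoint and let $\Vert D_0\Vert,\Vert D_1\Vert\leq\kappa$. Assume that $\cR(\lambda)=(\lambda-\cA-D_0)^{-1}$ exists with $\Vert\cR(\lambda)\Vert\leq\kappa$ for $\re\lambda\geq0$, and that $D_1$ is nonresonant. If $R\geq8\kappa^3(1+\kappa^2)$, then $\cA+D_0+D_1$ generates an exponentially stable semigroup.
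\end{lemma}

\begin{proof}
Fix $\lambda$ with $\re\lambda\geq0$, and let $\Pi$ be the spectral projector of $\cA$ on the interval of length $R$ centered at $\im\lambda$. From $(\lambda-\cA)\cR=\id+D_0\cR$ and $\cR(\lambda-\cA)=\id+\cR D_0$, we see that $(\id-\Pi)\cR$ and $\cR(\id-\Pi)$ have norm at most $2(1+\kappa^2)/R$. Since $D_1=(\id-\Pi)D_1+\Pi D_1(\id-\Pi)$, we get
$$
\Vert(\cR D_1)^2\Vert\leq4\kappa^3(1+\kappa^2)/R\leq\tfrac12 .
$$
So $\id-\cR D_1$ has the inverse $(\id+\cR D_1)(\id-(\cR D_1)^2)^{-1}$, and the resolvent of $\cA+D_0+D_1$ is bounded on the right half-plane. By the Gearhart--Pr\"uss theorem \cite{EN}, this is equivalent to exponential stability.
\end{proof}

\subsubsection{A random static feedback}
A compensator with few modes cannot reach all of a large eigenspace, so we first break up the clusters of frequencies. We fix the uniform constants
$$
M=3c_0^{-4}\Vert B\Vert^2\Vert C\Vert^2,\qquad M_1=M^2+3M+5,
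$$
$$
\varepsilon=\frac{\theta}{36(2M+5)},\qquad\delta=M_1^{-1/\varepsilon},\qquad\gamma=\frac{\sqrt\varepsilon}{5}.
$$
We take $h$ so small that $R\geq2M+4$, that $h(M+2)\leq1$, and that $A$ has no frequency in $[-M-2,M+2]$.

Apply Lemma \ref{lem_lift} with $Z=X$, $A_c=A$ and $K=\id$, once for $C$ and once for $B^*$. We obtain real operators $\tilde B=BK_B$ and $\tilde C=K_CC$ in $L(X)$ such that
\begin{equation}\label{tilde}
\Vert\tilde B\Vert\,\Vert\tilde C\Vert\leq M,\qquad\Pi_I\tilde B\Pi_I=\Pi_I\tilde C\Pi_I=\Pi_I\quad\textrm{if }|I|\leq R .
\end{equation}
Choose an orthonormal eigenbasis of $A$ made of vectors $e_j$ with positive frequencies $\tau_j$ and of their conjugates $\bar e_j$. Let $\zeta_j$ be independent random variables, uniformly distributed on the unit circle. Define the real unitary operator $H$ by $He_j=\zeta_je_j$ and $H\bar e_j=\zeta_j^{-1}\bar e_j$, and set
$$
F_{11}=K_BHK_C,\qquad E=BF_{11}C=\tilde BH\tilde C,\qquad\textrm{so that }\Vert E\Vert\leq M .
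$$

We now reduce $\lambda-A-E$ to a matrix. For $p\in\Z$, set
$$
\mathcal Q_p=\{\lambda\in\C\mid|\re\lambda|\leq M+1,\ |\im\lambda-p|\leq1\},\qquad I_p=[p-M-2,\,p+M+2].
$$
Write $\Pi_p=\Pi_{I_p}$, $X_p=\Ran\Pi_p$, $n_p=\dim X_p$ and $\hat\Pi_p=\Pi_{[p-R/2,\,p+R/2]}$. Note that $n_0=0$, that $n_{-p}=n_p$, and that $I_p$ contains no negative frequency if $p\geq1$. By \eqref{tilde},
\begin{equation}\label{split}
\hat\Pi_pE\hat\Pi_p=H\Pi_p+E_p,\qquad E_p=\hat\Pi_p\tilde BH(\id-\Pi_p)\tilde C\hat\Pi_p,\qquad\Vert E_p\Vert\leq M .
\end{equation}
For $\lambda\in\mathcal Q_p$, let $\Theta$ be the compression of $\lambda-A-E$ to $\Ran\hat\Pi_p$. Write it in blocks $\Theta_{jk}$ along $X_p$ and its orthogonal complement. On that complement $\lambda-A$ is bounded below by $M+1$. Thus \eqref{split} gives
\begin{equation}\label{blocks}
\Vert\Theta_{11}\Vert\leq3M+5,\qquad\Vert\Theta_{12}\Vert,\ \Vert\Theta_{21}\Vert\leq M,\qquad\Vert\Theta_{22}^{-1}\Vert\leq1 .
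\end{equation}
The Schur complement
$$
W_p(\lambda)=\Theta_{11}-\Theta_{12}\Theta_{22}^{-1}\Theta_{21}\in L(X_p)
$$
has norm at most $M_1$ and is $(1+M^2)$-Lipschitz in $\lambda$. Let $\nu_p(\lambda)$ be the number of its singular values which are less than $\delta$.

Fix a finite set $\mathcal N_0\subset\mathcal Q_0$ such that every point of $\mathcal Q_0$ is within $\gamma\delta/(4(1+M^2))$ of $\mathcal N_0$. Let $q$ be its cardinality, and set
$$
\mathcal N_p=ip+\mathcal N_0,\qquad s_p=\ln\big(2q(|p|+1)\big),\qquad k_p=\lceil2\varepsilon n_p+s_p/\varepsilon\rceil .
$$

\begin{lemma}\label{lem_random}
There is a choice of $(\zeta_j)$ such that $\nu_p(\lambda)\leq k_p$ for all $p\geq1$ and $\lambda\in\mathcal N_p$.
\end{lemma}

\begin{proof}
Fix $p\geq1$ with $n_p\geq1$, and $\lambda\in\mathcal N_p$. We condition on the $\zeta_j$ with $\tau_j\notin I_p$, so that $n_p$ random variables remain.

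\emph{Expectation.} Multiply all the remaining variables by the same $w\in\C$, with $|w|\geq1$, and let $W(w)$ be the resulting Schur complement. The operator $H(\id-\Pi_p)$ depends on $w$ only through the factors $(w\zeta_j)^{-1}$, so it is still a contraction. Hence the bounds \eqref{blocks} on $\Theta_{12}$, $\Theta_{21}$ and $\Theta_{22}^{-1}$ persist, and $W(w)+wH_{|X_p}$ is holomorphic and bounded for $|w|\geq1$. So $\det(W(w)/w)$ is holomorphic there, including at infinity, where it has modulus $1$. Jensen's formula gives
$$
\int_0^{2\pi}\ln|\det W(e^{i\varphi})|\,d\varphi\geq0 .
$$
On the unit circle we have $\ln|\det W|\leq\nu_p\ln\delta+n_p\ln M_1=(n_p-\nu_p/\varepsilon)\ln M_1$. The mean of $\nu_p$ in $\varphi$ is therefore at most $\varepsilon n_p$. Since the rotation preserves the law of the variables, $\mathbb E\,\nu_p\leq\varepsilon n_p$.

\emph{Concentration.} Changing one $\zeta_j$ changes $\Theta$ by an operator $\Theta'$ of rank at most $2$. The old and new Schur complements agree on all $x\in X_p$ such that $(x,-\Theta_{22}^{-1}\Theta_{21}x)\in\ker\Theta'$, which is a subspace of codimension at most $2$. By the min-max principle, $\nu_p$ changes by at most $2$.

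McDiarmid's inequality \cite{McD} states that a function of $n$ independent variables, which changes by at most $b$ when one of them is changed, exceeds its mean by $t$ with probability at most $e^{-2t^2/(nb^2)}$. We take $b=2$ and $t=\varepsilon n_p+s_p/\varepsilon\geq2\sqrt{n_ps_p}$, and get $\mathbb P(\nu_p(\lambda)>k_p)\leq e^{-2s_p}$.

This bound also holds without conditioning, and $\sum_{p\geq1}qe^{-2s_p}<1$.
\end{proof}

From now on such a choice of $(\zeta_j)$ is fixed.

\subsubsection{Reduction to few inputs}
Set $m_p=18k_p$ if $n_p\geq1$, and $m_p=0$ otherwise.

\begin{lemma}\label{lem_few}
For $h$ small enough, there exist a uniform constant $\kappa_1$ and contractions $G_p:X_p\to\C^{m_p}$, $p\geq0$, such that
\begin{equation}\label{hautus_p}
\Vert\psi\Vert\leq\kappa_1\big(\Vert(\lambda-A-E)^*\psi\Vert+\Vert G_p\Pi_p\psi\Vert\big)\qquad\forall\lambda\in\mathcal Q_p,\quad\forall\psi\in D(A).
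\end{equation}
\end{lemma}

\begin{proof}
Assume that $n_p\geq1$, and identify $X_p$ with $\C^{n_p}$. For $\lambda\in\mathcal N_p$, let $V_\lambda$ be the spectral subspace of $W_p(\lambda)W_p(\lambda)^*$ for $[0,\delta^2)$. It has dimension at most $k_p$, so it lies in the complexification of a subspace of $\R^{n_p}$ of dimension at most $2k_p$.

We use the following bounds \cite[Theorem II.13]{DS} for an $m\times n$ matrix $\Gamma$ with independent real standard Gaussian entries. One has $\Vert\Gamma\Vert\leq\sqrt m+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$. If $n\leq m$, the least singular value is at least $\sqrt m-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$.

Take $\Gamma$ of size $m_p\times n_p$ and $t=\sqrt{2k_p}$, so that $\sqrt{m_p}=3t$ and $\sqrt{n_p}\leq t/(2\sqrt\varepsilon)$. Apply the first bound to $\Gamma$, and the second to its restrictions to the $q$ real subspaces above. Since $(q+1)e^{-k_p}\leq(q+1)e^{-s_p}<1$, some $\Gamma$ satisfies $\Vert\Gamma\Vert\leq t/\gamma$ and is bounded below by $t$ on every $V_\lambda$. Then $G_p=\gamma\Gamma/t$ is a contraction, bounded below by $\gamma$ on every $V_\lambda$.

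Let $\lambda\in\mathcal N_p$ and write $x=x'+x''$ with $x'\in V_\lambda$ and $x''\perp V_\lambda$. We have $\delta\Vert x''\Vert\leq\Vert W_p(\lambda)^*x\Vert$ and $\gamma\Vert x'\Vert\leq\Vert G_px\Vert+\Vert x''\Vert$. Hence $\Vert x\Vert\leq\frac2{\gamma\delta}(\Vert W_p(\lambda)^*x\Vert+\Vert G_px\Vert)$. By the choice of $\mathcal N_0$ and the Lipschitz bound,
\begin{equation}\label{hautus_W}
\Vert x\Vert\leq\frac4{\gamma\delta}\big(\Vert W_p(\lambda)^*x\Vert+\Vert G_px\Vert\big)\qquad\forall\lambda\in\mathcal Q_p,\quad\forall x\in X_p .
\end{equation}
If $n_p=0$, this is trivially true with $G_p=0$.

Now let $\psi\in D(A)$ and $\lambda\in\mathcal Q_p$. Set $f=(\lambda-A-E)^*\psi$, $g=\Theta^*\hat\Pi_p\psi$ and $x=\Pi_p\psi$. Eliminating the second block by means of \eqref{blocks} gives
$$
\Vert W_p(\lambda)^*x\Vert\leq(1+M)\Vert g\Vert,\qquad\Vert\hat\Pi_p\psi\Vert\leq(1+M)\Vert x\Vert+\Vert g\Vert .
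$$
Projecting $(\lambda-A)^*\psi=f+E^*\psi$ on $\Ran\hat\Pi_p$ and on its complement gives
$$
\Vert g\Vert\leq\Vert f\Vert+M\Vert(\id-\hat\Pi_p)\psi\Vert,\qquad\Vert(\id-\hat\Pi_p)\psi\Vert\leq\frac{\Vert f\Vert+M\Vert\psi\Vert}{R/2-1}.
$$
Together with \eqref{hautus_W}, these inequalities yield $\Vert\psi\Vert\leq c(\Vert f\Vert+\Vert G_px\Vert+R^{-1}\Vert\psi\Vert)$ with $c$ uniform. The last term is absorbed once $R\geq2c$.
\end{proof}

\subsubsection{Conclusion}
Let $Z$ be the real Hilbert space whose complexification is $\bigoplus_{p\neq0}\C^{m_p}$, with conjugation $(\xi_p)\mapsto(\overline{\xi_{-p}})$. Set $(A_c\xi)_p=ip\,\xi_p$ and, for $p\geq1$,
$$
(G\psi)_p=G_p\Pi_p\psi,\qquad(G\psi)_{-p}=\overline{G_p\Pi_p\bar\psi}.
$$
Both operators are real, and $A_c$ is skew-adjoint with compact inverse. Each frequency belongs to at most $2M+5$ intervals $I_p$, so $\Vert G\Vert^2\leq2M+5$. On $X\times Z$, set
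$$
\cA=\begin{pmatrix}A&0\\0&A_c\end{pmatrix},\qquad D=\begin{pmatrix}E&G^*\\0&0\end{pmatrix},\qquad\cB=\begin{pmatrix}0\\\id\end{pmatrix}.
$$
For $\Psi=(\psi,\xi)\in D(\cA)$ we have $\cB^*\Psi=\xi$ and
$$
(\lambda-\cA-D)^*\Psi=\big((\lambda-A-E)^*\psi,\ (\lambda-A_c)^*\xi-G\psi\big).
$$
We claim that, with a uniform constant $\kappa$,
\begin{equation}\label{hautus}
\Vert\Psi\Vert\leq\kappa\big(\Vert(\lambda-\cA-D)^*\Psi\Vert+\Vert\cB^*\Psi\Vert\big)\qquad\forall\lambda\in\C,\quad\forall\Psi\in D(\cA).
\end{equation}
If $|\re\lambda|\geq M+1$, then $\Vert\psi\Vert\leq\Vert(\lambda-A-E)^*\psi\Vert$, which suffices. If $\lambda\in\mathcal Q_p$ with $p\geq0$, then $|\lambda-ip|\leq M+2$, whence
$$
\Vert G_p\Pi_p\psi\Vert\leq\Vert(\lambda-\cA-D)^*\Psi\Vert+(M+2)\Vert\xi\Vert ,
$$
and we apply \eqref{hautus_p}. The remaining $\lambda$ are obtained by conjugation.

By \eqref{hautus} and Proposition \ref{prop_hautus} in the appendix, there exist real operators $K\in L(X,Z)$ and $F_{22}\in L(Z)$ such that
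$$
D_0=\begin{pmatrix}E&G^*\\K&F_{22}\end{pmatrix}
$$
and $(\lambda-\cA-D_0)^{-1}$, for $\re\lambda\geq0$, are bounded by a uniform constant. This is not yet a closed-loop system, because $G^*$ does not act through $B$ and $K$ does not read through $C$. Apply Lemma \ref{lem_lift} to $K$ with $C$, and to $G$ with $B^*$. We obtain real, uniformly bounded operators $F_{21}$ and $F_{12}$ such that
$$
D_1=\begin{pmatrix}0&BF_{12}-G^*\\F_{21}C-K&0\end{pmatrix}
$$
is nonresonant. As $E=BF_{11}C$, the operator $\cA+D_0+D_1$ is the closed-loop generator of \eqref{syst} and \eqref{comp}. All bounds being uniform, we can now fix $h$ so small that Lemma \ref{lem_avg} applies. The compensator is then stabilizing.

We return to the original time scale. The frequencies of the compensator are the numbers $hp$, with multiplicities $m_p\leq36\varepsilon n_p+18(1+s_p/\varepsilon)$. Since $h(M+2)\leq1$,
$$
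\sum_{hp\in[\tau,\tau+1]}n_p\leq(2M+5)\,N_A([\tau-1,\tau+2]).
$$
The sum has at most $1+1/h$ terms, and for each of them $s_p=O(\ln(2+|\tau|))$. By the choice of $\varepsilon$, this gives \eqref{thin}. Theorem \ref{thm_thin} is proved.

\subsection{Realization of the compensator in the intersection}\label{sec_host}
We prove Theorem \ref{thm_wave}. Necessity follows from Lemma \ref{lem_nec} and Theorem \ref{thm_disjoint}, with $Z=\{0\}$.

Conversely, assume that the two observability inequalities hold and that $\omega=\omega_1\cap\omega_2$ is not empty. If $d=1$, then $\omega$ satisfies the Geometric Control Condition, and the damping $u=-\mathbf 1_\omega z_t$ is exponentially stabilizing. We thus assume that $d\geq2$.

\subsubsection{Splitting off a torus}
Take a function in $C_c^\infty(\omega)$ which is positive on a closed cube of side $\ell$, and divide it by the square root of the periodization of its square. We get a real $\chi\in C_c^\infty(\omega)$ with $\sum_{k\in\Z^d}\chi(x+\ell k)^2=1$. Let $\Xi$ be the space of real functions of mean zero in $L^2(\R^d/\ell\Z^d)$. Then
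$$
J:\Xi\to L^2(\Omega),\qquad Jf=\chi f,
$$
is an isometry (a smooth periodization, as for local Fourier bases \cite{Wick}). The function $J^*z$ is the periodization of $\chi z$, minus its mean. Both $J$ and $J^*$ are bounded for the $H^1$ and $H^2$ norms. By the Leibniz rule, $\triangle J-J\triangle$ and $J^*\triangle-\triangle J^*$ are bounded from $H^1$ to $L^2$.

Let $P=\id-JJ^*$, which is an orthogonal projector, and set on $H^2(\Omega)\cap H^1_0(\Omega)$
$$
\tilde\triangle=P\triangle P+J\triangle J^* .
$$
Using $J^*P=0$, we compute
\begin{equation}\label{diff}
\triangle-\tilde\triangle=(\triangle J-J\triangle)J^*+J(J^*\triangle-\triangle J^*)P .
\end{equation}
This operator is bounded from $H^1_0(\Omega)$ to $L^2(\Omega)$. Its values are supported in $\operatorname{supp}\chi$ and depend only on the restriction of $z$ to a neighborhood of $\operatorname{supp}\chi$. Hence $u=(\tilde\triangle-\triangle)z$ is a static output feedback.

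The operator $\tilde\triangle$ is symmetric, hence selfadjoint by \eqref{diff} and the Kato--Rellich theorem, and it commutes with $P$. The quadratic form of $-\tilde\triangle$ is $\Vert\nabla Pz\Vert^2+\Vert\nabla J^*z\Vert^2$, which is equivalent to $\Vert\nabla z\Vert^2$. By \eqref{diff}, the square roots of the two forms differ by at most $c\Vert z\Vert_{L^2}$. By the min-max principle, the square roots of the $j$th eigenvalues of $-\tilde\triangle$ and $-\triangle$ differ by at most $c$.

We look for a control of the form
$$
u=(\tilde\triangle-\triangle)z+u'+Jw,\qquad u'\in PL^2(\omega_1),\quad w\in\Xi ,
$$
noting that $L^2(\omega_1)=PL^2(\omega_1)\oplus J\Xi$. With $z'=Pz$ and $f=J^*z$, the wave equation splits into
\begin{equation}\label{twowaves}
z'_{tt}=\tilde\triangle z'+u',\qquad f_{tt}=\triangle f+w .
\end{equation}
Both $(f,f_t)$ and $C(z',z'_t)=C(z,z_t)-C(Jf,Jf_t)$ are bounded linear functions of the measured output.

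Let $(A',B',C')$ be the first system in \eqref{twowaves}, with state $y'=(z',z'_t)$ and output $C'y'=Cy'$. The operator $A'$ is skew-adjoint with compact inverse. By \eqref{weyl} and the comparison of eigenvalues above,
\begin{equation}\label{countA}
N_{A'}([\tau-1,\tau+2])\leq c_1(1+|\tau|)^{d-1}\qquad\forall\tau\in\R .
\end{equation}
Exact controllability is preserved by bounded feedback, and an output feedback is a bounded feedback both for $(A,B)$ and for $(A^*,C^*)$. So \eqref{twowaves} is exactly controllable and exactly observable. Since it is a direct sum, the same is true of $(A',B',C')$. Thus Theorem \ref{thm_thin}(iii) applies to this system.

\subsubsection{Using the torus as a memory}
The space $\Xi$ is the orthogonal sum, over the pairs $\pm k\in\Z^d\setminus\{0\}$, of the planes spanned by $\cos(2\pi k\cdot x/\ell)$ and $\sin(2\pi k\cdot x/\ell)$. Let $A_m$ be the real skew-adjoint operator generating in each plane a rotation of angular speed $2\pi|k|/\ell$. Then $A_m^2=\triangle$ and $D(A_m)=H^1\cap\Xi$. Set
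$$
\sigma=f_t+A_mf+f,\qquad\rho=f_t-A_mf,\qquad w=v-\rho .
$$
Since $\sigma-\rho=(2A_m+\id)f$, the map $(f,f_t)\mapsto(\sigma,\rho)$ is an isomorphism from $D(A_m)\times\Xi$ onto $\Xi\times\Xi$. The second equation of \eqref{twowaves} becomes
\begin{equation}\label{memory}
\dot\sigma=A_m\sigma+v,\qquad\dot\rho=-(A_m+\id)\rho+v ,
\end{equation}
where $\sigma$ and $\rho$ are measured and $v\in\Xi$ is free.

Comparing the number of lattice points in a thick spherical shell with its volume, we find an integer $b\geq1$ and $c_2>0$ such that, for $j\geq1$, at least $c_2j^{d-1}$ planes of $\Xi$ have their speed in $[jb,(j+1)b)$.

Take the compensator $(Z,A_c,F_{jk})$ given by Theorem \ref{thm_thin}(iii) for $(A',B',C')$. As $A_c$ is injective, $Z$ is also an orthogonal sum of planes in which $A_c$ generates rotations. By \eqref{thin} and \eqref{countA}, the number of these planes with speed in $[jb,(j+1)b)$ is at most $c_3\theta j^{d-1}+O(\ln(1+j))$, with $c_3$ independent of $\theta$. Fix $\theta$ such that $c_3\theta<c_2/2$. Since $d\geq2$, this number is at most $\frac12c_2j^{d-1}$ for $j$ large.

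For such $j$, we assign to these planes of $Z$ distinct planes of $\Xi$ with speeds in the same interval. Infinitely many planes of $\Xi$ remain unused, and we assign some of them to the finitely many remaining planes of $Z$. Matching the senses of rotation, we identify $Z$ isometrically with a sum of planes of $\Xi$, in such a way that $A_c-A_m$ is bounded on $Z$.

Write $\sigma=\xi+\xi^\perp$ with $\xi\in Z$ and $\xi^\perp\perp Z$, and set
$$
u'=F_{11}C'y'+F_{12}\xi,\qquad v=(A_c-A_m)\xi+F_{21}C'y'+F_{22}\xi-\xi^\perp .
$$
The total control $u=(\tilde\triangle-\triangle)z+u'+J(v-\rho)$ is a bounded linear function of $C(z,z_t)$, that is, $u=FCy$ with $F\in L(Y,U)$.

In closed loop, $(y',\xi)$ solves the system $(A',B',C')$ with its stabilizing compensator, and $\dot\xi^\perp=(A_m-\id)\xi^\perp$. Hence $y'$, $\sigma$ and $v$ decay exponentially, uniformly with respect to initial data of norm one. By \eqref{memory}, so does $\rho$. Since $y\mapsto(y',\sigma,\rho)$ is an isomorphism, $A+BFC$ generates an exponentially stable semigroup. Theorem \ref{thm_wave} is proved.

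\appendix

\section{Appendix: from a Hautus inequality to a feedback with uniform bounds}
For $D=0$, the passage from a resolvent inequality to observability is found in \cite{KLiu,BZ,Miller}. The proof below adds a Gaussian weight to the time cut-off argument of \cite{BZ,Miller}, and then uses a Gramian feedback as in \cite{Slemrod}. We give it in full because the dependence of the constants matters.

\begin{proposition}\label{prop_hautus}
Let $\cA$ be skew-adjoint and let $\Vert D\Vert,\Vert\cB\Vert\leq\kappa$, all three operators being real. Assume \eqref{hautus}. Then there exist $\kappa'$, depending only on $\kappa$, and a real operator $\mathcal K$ such that $\Vert\mathcal K\Vert\leq\kappa'$ and
$$
\Vert e^{t(\cA+D+\cB\mathcal K)}\Vert\leq\kappa'e^{-t}\qquad\forall t\geq0 .
$$
In particular, $\Vert(\lambda-\cA-D-\cB\mathcal K)^{-1}\Vert\leq\kappa'$ for $\re\lambda\geq0$.
\end{proposition}

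\begin{proof}
Set $\cA_1=\cA+D$ and $\beta=8\kappa^2$. For $\Psi_0\in D(\cA)$, let $\Psi(t)=e^{t\cA_1^*}\Psi_0$, so that
\begin{equation}\label{growth}
e^{-\kappa|t|}\Vert\Psi_0\Vert\leq\Vert\Psi(t)\Vert\leq e^{\kappa|t|}\Vert\Psi_0\Vert\qquad\forall t\in\R .
\end{equation}
Set $g(t)=e^{-t^2/(2\beta)}\Psi(t)$ and, for $s\in\R$, $g_s(t)=e^{-(t-s)^2/(2\beta)}g(t)$. Then
$$
\Big(\frac d{dt}+\frac s\beta-\cA_1^*\Big)g_s=-\frac{2(t-s)}\beta\,g_s .
$$
Apply \eqref{hautus} on the line $\re\lambda=s/\beta$ to the Fourier transform of $g_s$. By Plancherel's theorem,
$$
\int_\R\Vert g_s\Vert^2dt\leq2\kappa^2\int_\R\Big(\frac{4(t-s)^2}{\beta^2}\Vert g_s\Vert^2+\Vert\cB^*g_s\Vert^2\Big)dt .
$$
Integrating in $s$ gives $\Vert g\Vert_{L^2}^2\leq\frac{4\kappa^2}\beta\Vert g\Vert_{L^2}^2+2\kappa^2\Vert\cB^*g\Vert_{L^2}^2$, that is, $\Vert g\Vert_{L^2}\leq2\kappa\Vert\cB^*g\Vert_{L^2}$.

By \eqref{growth}, $\Vert g\Vert_{L^2}$ is bounded below by a multiple of $\Vert\Psi_0\Vert$, and the part $|t|>T$ of the right-hand side can be absorbed when $T$ is large. After a translation in time we find $T$ and $c$, depending only on $\kappa$, such that
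$$
\Vert\Psi_0\Vert^2\leq c\int_0^{2T}\Vert\cB^*e^{-t\cA_1^*}\Psi_0\Vert^2dt .
$$
With $k=\kappa+1$, the Gramian $\Lambda=\int_0^\infty e^{-2kt}e^{-t\cA_1}\cB\cB^*e^{-t\cA_1^*}dt$ and its inverse are therefore bounded in terms of $\kappa$ alone. For $\Psi\in D(\cA)$, we have $2\re\langle\Lambda\Psi,(\cA_1^*+k)\Psi\rangle=\Vert\cB^*\Psi\Vert^2$. With $\mathcal K=-\frac12\cB^*\Lambda^{-1}$, this reads
$$
\re\langle\Lambda\Psi,(\cA_1+\cB\mathcal K)^*\Psi\rangle=-k\langle\Lambda\Psi,\Psi\rangle .
$$
So $\langle\Lambda\Psi,\Psi\rangle$ decays like $e^{-2kt}$ along the adjoint closed-loop flow, which gives the result.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992).
\bibitem{BP} F. M. Brasch, J. B. Pearson, Pole placement using dynamic compensators, IEEE Trans. Automat. Control 15 (1970).
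\bibitem{BZ} N. Burq, M. Zworski, Geometric control in the presence of a black box, J. Amer. Math. Soc. 17 (2004).
\bibitem{CW} R. Curtain, G. Weiss, Exponential stabilization of well-posed systems by colocated feedback, SIAM J. Control Optim. 45 (2006).
\bibitem{DS} K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces I, North-Holland, 2001.
\bibitem{EN} K.-J. Engel, R. Nagel, One-Parameter Semigroups for Linear Evolution Equations, Springer, 2000.
\bibitem{FP} M. Fkirine, L. Paunonen, Dynamic stabilisation of boundary control systems, arXiv:2605.28189.
\bibitem{Gibson} J. S. Gibson, A note on stabilization of infinite dimensional linear oscillators by compact feedback, SIAM J. Control Optim. 18 (1980).
\bibitem{GX} B.-Z. Guo, C.-Z. Xu, The stabilization of a one-dimensional wave equation by boundary feedback with noncollocated observation, IEEE Trans. Automat. Control 52 (2007).
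\bibitem{Haraux} A. Haraux, Une remarque sur la stabilisation de certains syst\`emes du deuxi\`eme ordre en temps, Portugal. Math. 46 (1989).
\bibitem{KLiu} K. Liu, Locally distributed control and damping for the conservative systems, SIAM J. Control Optim. 35 (1997).
\bibitem{ZLiu} Z. Liu, Computational complexity of static output feedback stabilization, arXiv:2610.00390.
\bibitem{McD} C. McDiarmid, On the method of bounded differences, in Surveys in Combinatorics, Cambridge Univ. Press, 1989.
\bibitem{Miller} L. Miller, Controllability cost of conservative systems: resolvent condition and transmutation, J. Funct. Anal. 218 (2005).
\bibitem{RTTT} K. Ramdani, T. Takahashi, G. Tenenbaum, M. Tucsnak, A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator, J. Funct. Anal. 226 (2005).
\bibitem{RT} J. Rauch, M. Taylor, Exponential decay of solutions to hyperbolic equations in bounded domains, Indiana Univ. Math. J. 24 (1974).
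\bibitem{Seeley} R. Seeley, An estimate near the boundary for the spectral function of the Laplace operator, Amer. J. Math. 102 (1980).
\bibitem{Sj} J. Sj\"ostrand, Asymptotic distribution of eigenfrequencies for damped wave equations, Publ. Res. Inst. Math. Sci. 36 (2000).
\bibitem{Slemrod} M. Slemrod, A note on complete controllability and stabilizability for linear control systems in Hilbert space, SIAM J. Control 12 (1974).
\bibitem{Sniady} P. \'Sniady, Random regularization of Brown spectral measure, J. Funct. Anal. 193 (2002).
\bibitem{Syrmos} V. Syrmos, C. Abdallah, P. Dorato, K. Grigoriadis, Static output feedback: a survey, Automatica 33 (1997).
\bibitem{TWX} E. Tr\'elat, G. Wang, Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, arXiv:1811.01543 (numbering of the November 2018 version).
\bibitem{Wick} M. V. Wickerhauser, Smooth localized orthonormal bases, C. R. Acad. Sci. Paris S\'er. I 316 (1993).
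\end{thebibliography}

\end{document}
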